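# Mirror Descent Inverse Reinforcement Learning with f-Divergences: Exact Step Size Conditions and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror descent inverse reinforcement learning repeatedly moves a policy part of the way toward a noisy estimate of the expert. For Bregman divergences with Lipschitz gradients, Han et al. (2022) show that it converges exactly when the step sizes vanish and are not summable, and that $\eta_t=4/(t+1)$ gives error $\mathcal O(1/T)$. They leave open the case of f-divergences, including KL. We settle this case for smooth f-divergences on finite spaces with i.i.d. estimates. The same step size condition is necessary and sufficient, without boundedness or Lipschitz assumptions. We also determine the best constant in the $1/T$ lower bound and the exact asymptotic error of harmonic schedules. The guarantee for a fixed schedule does not always carry over. One schedule attains $\mathcal O(1/T)$ on all problems if and only if an explicit number $\lambda_f$ is positive. This number is $1$ for KL, reverse KL and $\chi^2$, and $0$ for Jensen–Shannon, Hellinger and every other bounded divergence.

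## 1 INTRODUCTION

Inverse reinforcement learning (IRL) infers a reward from the behavior of an expert. With few demonstrations, the learner sees only noisy estimates $\bar\pi_t$ of the expert policy. Han et al. (2022) absorb this noise with a mirror descent (MD) step at every state,

$$\pi_{t+1}^s=\operatorname*{argmin}_{p}\ \eta_tD_\Omega(p\|\bar\pi_t^s)+(1-\eta_t)D_\Omega(p\|\pi_t^s),\tag{1}$$

where $D_\Omega$ is a Bregman divergence. Their Theorem 1, which adapts Lei & Zhou (2020), assumes that $\Omega$ is strongly convex and $\nabla\Omega$ is Lipschitz. It characterizes the convergent step sizes and gives lower and upper bounds of order $1/T$. Their conclusion names two cases that it misses: proximity terms given by f-divergences, and unbounded divergences such as KL.

These are the divergences on which much of adversarial imitation learning is built (Ho & Ermon, 2016; Ghasemipour et al., 2020). We see two obstacles to treating them. (1) KL is the only f-divergence that is also a Bregman divergence (Jiao et al., 2014), so the three-point identity behind MD analyses is unavailable. (2) Gradients can blow up at the boundary of the simplex, and the estimates may come arbitrarily close to that boundary or lie on it.

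We overcome both by comparing each action with the most likely action. The comparison cancels the Lagrange multiplier of the update and shows that the iterates are pushed away from the boundary. No projection or clipping is needed.

**Our Contributions.**

- We prove a boundary estimate for proximal updates with smooth f-divergences (Section 3).
- We extend the step size characterization to these updates. The proximity term can be paired with an f-divergence cost or a Bregman cost (Theorem 1).
- We replace both order bounds by exact constants (Theorem 1(a) and (b)).
- We classify the f-divergences that admit a problem-independent $\mathcal O(1/T)$ schedule (Theorem 2 and Proposition 1).

## 2 PRELIMINARIES

**Notation.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, $n=|\mathcal A|\ge2$, and $\gamma\in[0,1)$ is the discount factor. Let $\Delta$ be the simplex on $\mathcal A$, $\Delta^\circ$ its relative interior, and $\Pi^\circ=(\Delta^\circ)^{\mathcal S}$. We write $\pi^s=\pi(\cdot|s)$, and $\rho_\pi$ for the normalized discounted state visitation distribution.

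**Divergences.** A *generator* is a function $f\in C^3(0,\infty)$ with $f''>0$, normalized by $f(1)=f'(1)=0$ and $f''(1)=1$. Values at $0$ and $\infty$ are limits. We set

$$D_f(p\|q)=\sum_aq_af(p_a/q_a),\qquad D_\Omega(p\|q)=\Omega(p)-\Omega(q)-\langle\nabla\Omega(q),p-q\rangle,$$

with $0f(x/0)=xf'(\infty)$. The *power divergences* have $f''(u)=u^{\mu-2}$. The values $\mu=1,0,2,\frac12$ give KL, reverse KL, $\chi^2$ and squared Hellinger, up to scale. Jensen–Shannon has $f'(u)=2\log\frac{2u}{1+u}$.

**Regularized IRL.** Jeon et al. (2020) give an explicit reward whose optimal regularized policy is a prescribed $\pi\in\Pi^\circ$. For the Shannon regularizer this reward is $\log\pi(a|s)$. Any rule for choosing the next policy therefore defines a sequence of rewards. As in the analysis of Han et al., we take the RL step to be exact and study the policies.

## 3 ITERATIVE RL-IRL WITH f-DIVERGENCE PROXIMITY

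**Update rule.** Let $\bar\pi_1,\bar\pi_2,\dots$ be independent copies of a random policy $\bar\pi$ that is not almost surely constant. This is the sampling model of Lei & Zhou (2020); Han et al. leave theirs implicit. Fix $\pi_1\in\Pi^\circ$ and deterministic steps $\eta_t=1/\alpha_t\in(0,1)$. A formula such as $4/(t+1)$ is understood to apply once it is below $1$. For a cost $D$ and a proximity term $D'$, let

$$\pi_{t+1}^s=\operatorname*{argmin}_{p\in\Delta}\ \eta_tD(p\|\bar\pi_t^s)+(1-\eta_t)D'(p\|\pi_t^s).\tag{2}$$

The target $\pi_*^s$ minimizes $F^s(p)=\mathbb E\,D(p\|\bar\pi^s)$. We assume $\rho_{\pi_*}(s)>0$ for all $s$. When $\pi_*\in\Pi^\circ$, this only discards states that no policy visits. The error is the discounted on-policy divergence used by Han et al.:

$$\mathcal E(\pi)=\mathbb E_\pi\sum_{i\ge0}\gamma^iD(\pi_*^{s_i}\|\pi^{s_i})=\sum_s\frac{\rho_\pi(s)}{1-\gamma}D(\pi_*^s\|\pi^s),\qquad e_T=\mathbb E\,\mathcal E(\pi_T).\tag{3}$$

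**Settings.** We treat three settings. The first is that of Han et al., and the other two address their open questions.

- **(B) Bregman.** Here $D=D'=D_\Omega$, with $\Omega$ strongly convex and $\nabla\Omega$ Lipschitz. As in their proof, the first-order conditions hold with equality along the simplex: $\nabla\Omega(\pi_{t+1})=(1-\eta_t)\nabla\Omega(\pi_t)+\eta_t\nabla\Omega(\bar\pi_t)$ and $\nabla\Omega(\pi_*)=\mathbb E\nabla\Omega(\bar\pi)$.
- **(F) f-divergence.** Here $D=D_f$ and $D'=D_h$ for generators $f$ and $h$. For some $\beta\ge0$, we have $f'(u)+uf''(u)=\mathcal O(u^\beta)$ as $u\to\infty$. If $\beta>0$, we assume that $Q=\max_{s,a}\bar\pi(a|s)^{-\beta}$ is integrable. If $\beta=0$, we assume that $f'(0)=h'(0)=-\infty$ and that no entry of $\bar\pi$ is almost surely zero.
- **(M) Mixed.** Here $D=D_\Omega$ and $D'=D_h$. We assume that $\Omega$ is $C^2$ near $\Delta$ and strongly convex on $\Delta$, that $h'(0)=-\infty$, and that $\pi_*\in\Pi^\circ$.

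We put $Q=1$ wherever it has not been defined. Our upper bounds on rates use one more condition.

- **(R)** $\mathbb EQ^2<\infty$. In setting (F) with $f'(0)>-\infty$, all moments of $Q$ are finite.

When $f=h$ is Jensen–Shannon, Hellinger or reverse KL, we can take $\beta=0$. Then (F) and (R) impose no moment condition, and an estimate may be a single demonstrated action. For the KL cost, any one finite negative moment of the entries of $\bar\pi$ suffices for both. For $\chi^2$, (F) says only that the expected cost is finite.

**One step.** At a fixed state, write $p,q,p^+$ for $\pi_t^s,\bar\pi_t^s,\pi_{t+1}^s$. In (F) and (M), define

$$z(p,q)=\nabla_pD(p\|q),\qquad J(p)=\operatorname{diag}(p)-pp^{\mathsf T},\qquad v(p,q)=-J(p)z(p,q).$$

These maps act on policies state by state.

**Lemma 1** (Local expansion). *In (F) and (M), $\pi_*$ and the iterates are unique and lie in $\Pi^\circ$. For fixed $\eta$, the point $p^+$ is injective in $p$ for each $q$, and injective in $q$ for each $p$. For each compact convex $K\subset\Delta^\circ$ there are $c,C>0$ such that the following hold for $\eta\le\frac12$.*

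1. *If $p\in K$ or $p^+\in K$, then $\|p^+-p\|\le C\eta Q$.*
2. *If $p\in K$, then $\|p^+-p-\eta v(p,q)\|\le C\min(\eta Q,\eta^2Q^2)$.*
3. *If $p^+,\tilde p^+\in K$ arise from $p,\tilde p$ with the same $q$, and $\eta Q\le c$, then $\|p-\tilde p\|\le(1+C\eta Q)\|p^+-\tilde p^+\|$.*

The next lemma holds up to the boundary and takes the place of the three-point identity.

**Lemma 2** (Boundary repulsion). *In (F) and (M), there are $\Lambda>0$ and finitely many continuous functions $U_i:\Pi^\circ\to[1,\infty)$ such that $\max_iU_i$ has compact sublevel sets and $\mathcal E\le C\max_iU_i$. Each $U=U_i$ satisfies, for all sufficiently small $\eta$ and all $\pi\in\Pi^\circ$,*

$$U(\pi^+)\le(1-\eta\xi)U(\pi)+\eta R.\tag{4}$$

*Here $\xi=\xi(\pi,\bar\pi)$ is uniformly bounded, $\mathbb E\,\xi(\pi,\bar\pi)\ge\Lambda$ for each $\pi$, and $R=R(\bar\pi)\ge0$ is integrable. For every $\eta\in(0,1)$ we also have $U(\pi^+)\le C_\eta(U(\pi)+R)$. Under (R), the $U_i$ can be chosen with $\Lambda$ arbitrarily large and $\mathbb ER^2<\infty$.*

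## 4 ANALYSES OF STEP SIZES AND EXACT RATES

**Curvature and noise.** The step size condition is

$$\lim_{t\to\infty}\eta_t=0\qquad\text{and}\qquad\sum_t\eta_t=\infty.\tag{5}$$

To state the constants, equip the tangent space of $\Delta^{\mathcal S}$, of dimension $d$, with the Euclidean norm

$$\|x\|^2=\sum_s\frac{\rho_{\pi_*}(s)}{1-\gamma}\,(x^s)^{\mathsf T}G^sx^s .$$

Here $G^s=\operatorname{diag}(1/\pi_*^s)$ in (F), and $G^s=\nabla^2\Omega(\pi_*^s)$ otherwise. Taylor's formula gives $\mathcal E(\pi_*+x)=(\frac12+o(1))\|x\|^2$.

In (F) and (M), let $H$ have blocks $J(\pi_*^s)\nabla^2F^s(\pi_*^s)$, and let $v_*=v(\pi_*,\bar\pi)$. In (B), let $H=I$ and $v_*=G^{-1}(\nabla\Omega(\bar\pi)-\nabla\Omega(\pi_*))$, with derivatives taken along the simplex.

The operator $H$ is self-adjoint, with eigenvalues $0<\lambda_1\le\dots\le\lambda_d$ (Appendix A.1). Let $\sigma_j^2$ be the second moment of the $j$-th coordinate of $v_*$ in an orthonormal eigenbasis. Define

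$$k(\ell)=\frac12\sum_j\sigma_j^2e^{-2\lambda_j\ell},\qquad C_*=\Big(\int_0^\infty\sqrt{k(\ell)}\,d\ell\Big)^2>0.\tag{6}$$

These quantities do not depend on the generator $h$. In (B) they require $\Omega$ to be $C^2$ near each $\pi_*^s$. Without that smoothness, parts (a) and (b) below hold in (B) up to positive constant factors, with all $\lambda_j=1$. All proofs are in Appendix A.

**Theorem 1** (Step sizes and exact rates). *In each of (B), (F) and (M), $e_T\to0$ if and only if Eq. (5) holds. Suppose further that $\mathbb EQ^2<\infty$ and $\eta_t\to0$.*

*(a) We have $\liminf_TTe_T\ge C_*$. Under (R) this constant is best possible: the infimum of $\liminf_TTe_T$ over such schedules equals $C_*$.*

*(b) Let $\alpha_{t+1}-\alpha_t\to\omega\in[0,\infty)$. If $\omega<2\lambda_1$ and (R) holds, then*

$$\lim_{T\to\infty}\frac{e_T}{\eta_T}=\frac12\sum_j\frac{\sigma_j^2}{2\lambda_j-\omega}.$$

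*If $\omega\ge2\lambda_j$ for some $j$ with $\sigma_j>0$, then $Te_T\to\infty$.*

Thus, under (R), $\eta_t=c/(t+1)$ gives $e_T=\Theta(1/T)$ whenever $c>1/(2\lambda_1)$. In (B) we have $\lambda_1=1$, which is why $c=4$ always works there. In (F), $\lambda_1$ depends on the unknown law of $\bar\pi$.

**Problem-independent schedules.** Fix generators $f$ and $h$, with $f'(u)+uf''(u)$ growing at most polynomially. A *problem* consists of a finite MDP, an initial policy and a law of $\bar\pi$ satisfying (F) and (R). Define

$$\lambda_f=\inf\big\{\mathbb E[Yf''(Y)]\ :\ \mathbb Ef'(Y)=\mathbb Ef'(Z),\ \ \mathbb E[1/Z]=1\big\},\tag{7}$$

where $Y$ and $Z$ range over random variables with finitely many values in $(0,\infty)$.

**Theorem 2** (Classification of divergences). *Some schedule gives $e_T=\mathcal O(1/T)$ on every problem if and only if $\lambda_f>0$. More precisely:*

*(a) Let $\alpha_{t+1}-\alpha_t\to\omega\in(0,\infty)$. If $\omega<2\lambda_f$, then $e_T=\mathcal O(1/T)$ on every problem. If $\omega>2\lambda_f$, then $Te_T\to\infty$ on some problem.*

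*(b) If $\lambda_f=0$, then any schedule, monotone or not, that gives $e_T=\mathcal O(1/T)$ on one problem has $Te_T\to\infty$ on another.*

The implied constants may depend on the problem. The counterexamples have one state and finitely many estimates, all in $\Delta^\circ$, so heavy tails play no part in them.

**Proposition 1** (Common divergences).

*(a) Power divergences with $\mu\notin(0,1)$ have $\lambda_f=1$. For KL and reverse KL, $H=I$ on every problem.*

*(b) The Jeffreys divergence, $f(u)=\frac12(u-1)\log u$, has $\lambda_f=\frac12$.*

*(c) Every bounded divergence, meaning $f(0)+f'(\infty)<\infty$, has $\lambda_f=0$.*

*(d) Let $f=h$ be Jensen–Shannon, with one state and two actions. Let $\bar\pi$ be $(1,0)$ with probability $1/50$ and $(0,1)$ otherwise. Then $\eta_t=4/(t+1)$ gives $Te_T\to\infty$.*

When $H=I$, Theorem 1 shows that $\eta_t=1/(t+1)$ attains $Te_T\to C_*$. The schedule $4/(t+1)$ is worse by the factor $16/7$.

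## 5 RELATED WORKS

**Mirror descent.** The closest results are Theorem 1 of Han et al. (2022) and its source, Lei & Zhou (2020), who extended Lin & Zhou (2015). Later work weakens the smoothness or noise assumptions (Hendrikx, 2024; Liu, 2026; Cauvin & Mertikopoulos, 2026). Stochastic proximal point methods are studied by Bianchi (2015) and Traoré & Ochs (2025). All of these use Euclidean or Bregman proximity. Our setting (B) reduces to a linear recursion and is included for comparison. The new content lies in (F) and (M).

**f-divergence proximal methods.** Deterministic methods of this kind go back to Teboulle (1992) and Iusem, Svaiter & Teboulle (1994). We borrow from that literature the use of KL as a Lyapunov function. Belousov & Peters (2018) apply such steps to policy improvement. Eq. (2) also resembles the inductive mean of Sturm (2003), whose theory rests on nonpositive curvature (see also Pischke, 2026).

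**Stochastic approximation.** The form $\sigma^2/(2\lambda-\omega)$ of the asymptotic variance is classical (Chung, 1954; Fabian, 1968), and Toulis & Airoldi (2017) obtain it for implicit Euclidean updates. Here it must be established in expectation, for a possibly unbounded error and an update that is singular at the boundary. The sensitivity of $c/t$ steps to curvature is well known (Nemirovski et al., 2009). Jain et al. (2019) prove a different obstruction to horizon-free schedules for nonsmooth objectives. Theorem 2 identifies the divergences that themselves supply a uniform curvature bound.

## 6 DISCUSSION AND CONCLUSIONS

The step size condition for mirror descent IRL does not depend on Bregman structure, but the existence of a universal $\mathcal O(1/T)$ schedule does depend on the cost. When $\lambda_f=0$, the unavoidable loss can be small. For example, Theorem 1(b) with $\alpha_t=t/\log\log t$ gives error $\Theta(\log\log T/T)$ on every problem.

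Our results assume finite spaces, i.i.d. estimates, exact RL steps and smooth generators, which excludes total variation. We do not claim that (R) is minimal, and Theorem 2(a) does not decide the case $\omega=2\lambda_f$. Data-dependent steps and averaged iterates are outside the scope of our lower bounds.

## A PROOFS

Constants $c,C>0$ may depend on the problem and on parameters already fixed, but not on $t$ or the realized estimate. We write $x_t=\pi_t-\pi_*$, and $Q_t$ for the value of $Q$ at $\bar\pi_t$. We work in (F) and (M) except at the end of Appendix A.3.

### A.1 PROOF OF LEMMA 1 AND BASIC FACTS

In (F) we have $z_a=f'(p_a/q_a)$, and in (M) we have $z=\nabla\Omega(p)-\nabla\Omega(q)$. Two properties follow.

- **(Z1)** Always $z_a\le CQ$. If $p_a\ge\delta$, then $z_a\ge-C_\delta$. On compact subsets of $\Delta^\circ$, $\|\nabla_pz\|\le CQ$.
- **(Z2)** For fixed $p\in\Delta^\circ$, the vector $z(p,q)$ modulo constants determines $q$.

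In (F), property (Z1) uses $p_a\le p_a/q_a\le1/q_a$ and $\partial_az_a=uf''(u)/p_a$ at $u=p_a/q_a$. We read $uf''(u)$ as $0$ when $q_a=0$. For (Z2), shifting $z$ by a nonzero constant would move all coordinates of $q$ strictly in the same direction, which is impossible. In (M), smoothness gives (Z1) and strong convexity gives (Z2).

**Interior minimizers.** By (Z1) and dominated convergence, $F^s$ is finite and $C^2$ on $\Delta^\circ$. Its Hessian is positive definite on tangent vectors. Minimizers of $F^s$ and of Eq. (2) exist by lower semicontinuity.

Suppose a minimizer $w$ has $w_a=0<w_b$, and move a small mass from $b$ to $a$. For $F^s$ in (F), the partial derivative in $a$ tends to $f'(0)$ as the mass tends to zero. The one in $b$ stays above $f'(w_b/2)>f'(0)$. The objective therefore decreases, a contradiction. The same comparison applies to both terms of Eq. (2) in (F) when $q_a>0$. In every remaining case $h'(0)=-\infty$, which forces $p^+$ to be interior. Strict convexity gives uniqueness.

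Put $r_a=p_a^+/p_a$ and $\epsilon=\eta/(1-\eta)$. The optimality condition says that, for some $\nu\in\mathbb R$,

$$h'(r_a)=\epsilon\big(\nu-z_a(p^+,q)\big)\qquad\text{for all }a.\tag{8}$$

**Injectivity.** Given $p$ and $p^+$, Eq. (8) and (Z2) determine $q$. Given $q$ and $p^+$, Eq. (8) makes every $p_a$ strictly decreasing in $\nu$. The constraint $\sum_ap_a=1$ then determines $p$.

**Items 1 and 2.** Both are immediate when $\eta Q>c$, because $\Delta$ is bounded and $\|v\|\le CQ$ on $K$. So let $\eta Q\le c$ with $c$ small.

Let $a$ minimize and $b$ maximize $r$. Then $r_a\le1\le r_b$, so $p_b^+=\max(p_b,p_b^+)$ is bounded below. By (Z1),

$$h'(r_b)-h'(r_a)=\epsilon(z_a-z_b)\le C\eta Q.$$

Thus every coordinate of $r$ is $1+\mathcal O(\eta Q)$, which proves item 1. Since $h''(1)=1$, Eq. (8) and (Z1) now give, for every $a$,

$$r_a-1=\epsilon\nu-\eta z_a(p,q)+\mathcal O(\eta^2Q^2).$$

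The $p$-average of the left side is zero. Subtracting the $p$-average of this identity proves item 2.

**Item 3.** Let $\delta=\|p^+-\tilde p^+\|$. The mean value theorem for $1/(h')^{-1}$ gives

$$1/r_a-1/\tilde r_a=-\theta_a\epsilon(\nu-\tilde\nu-z_a+\tilde z_a),\qquad\theta_a\in[\tfrac12,2].$$

Also $|z_a-\tilde z_a|\le CQ\delta$ and $1/\tilde r_a=1+\mathcal O(\eta Q)$. Hence

$$p_a-\tilde p_a=p_a^+-\tilde p_a^+-\theta_ap_a^+\epsilon(\nu-\tilde\nu)+\mathcal O(\eta Q\delta).$$

Summing over $a$ gives $\epsilon(\nu-\tilde\nu)=\mathcal O(\eta Q\delta)$, and item 3 follows. □

**The mean field.** The map $\bar v(\pi)=\mathbb E\,v(\pi,\bar\pi)$ is $C^1$, with blocks $-J(\pi^s)\nabla F^s(\pi^s)$. The vector $\nabla F^s(\pi_*^s)$ is constant across actions, and $J(p)\mathbf 1=0$ on $\Delta$. Therefore $\bar v(\pi_*+x)=-Hx+o(\|x\|)$.

For tangent vectors $x,y$ at one state, $y^{\mathsf T}GHx$ equals $y^{\mathsf T}\nabla^2F\,x$ in (F) and $y^{\mathsf T}GJGx$ in (M). Both forms are symmetric and positive definite. For the second, note that $x^{\mathsf T}GJGx=0$ forces $Gx\in\mathbb R\mathbf 1$, and hence $x^{\mathsf T}Gx=0$. Finally, (Z2) shows that $v_*=0$ only if $\bar\pi=\pi_*$, so some $\sigma_j$ is positive.

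**The error controls the distance.** In all three settings,

$$\mathcal E(\pi)\ge c\|\pi-\pi_*\|^2.\tag{9}$$

Indeed, $D(\pi_*^s\|p)\ge c\|p-\pi_*^s\|^2$. This follows from strong convexity of $\Omega$ or, in (F), from convexity in $p$ and the nondegenerate minimum. Subtracting the flow equations for the two visitation distributions gives

$$\|\rho_\pi-\rho_{\pi_*}\|_1\le\frac{\gamma}{1-\gamma}\sum_s\rho_\pi(s)\|\pi^s-\pi_*^s\|_1\le C\sqrt{\mathcal E(\pi)}.$$

When $\mathcal E(\pi)$ is small, we get $\rho_\pi\ge\rho_{\pi_*}/2$, and Eq. (9) follows. Otherwise it follows from boundedness of $\Delta$.

### A.2 PROOF OF LEMMA 2

**Setting (F).** Fix $\theta>0$ with $\theta\ge\beta$. For each state and action $a$, take

$$U(p)=\big(\max\nolimits_bp_b\big/p_a\big)^\theta\in[(np_a)^{-\theta},\,p_a^{-\theta}].$$

The sublevel condition is clear. The bound on $\mathcal E$ follows from $D_f(\pi_*^s\|p)\le C\max_ap_a^{-\beta}$.

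Write $U^+=U(p^+)$. Let $b$ be a largest coordinate of $p^+$, and set

$$\varrho=\frac{\max p^+}{\max p}\in[1/n,n],\qquad y=\frac{r_a}{\varrho}.$$

Then $U^+=y^{-\theta}U$. Moreover $\varrho\le r_b$ and $z_b(p^+,q)\ge f'(1/n)$. Subtracting Eq. (8) at $b$ from Eq. (8) at $a$ removes $\nu$ and gives

$$h'(\varrho y)-h'(\varrho)\ge\epsilon g,\qquad g:=f'(1/n)-f'(p_a^+/q_a).\tag{10}$$

The function $h'$ is increasing, and $h''$ lies between positive constants on $[1/(2n),2n]$. Hence there is $c_0=c_0(h,n)>0$ such that, for $\eta\le\frac12$,

$$y\ge1+\min(1,c_0\eta g)\ \text{ if }g\ge0,\qquad\qquad 1-y\le\eta|g|/c_0\ \text{ if }g<0.\tag{11}$$

Fix $u_0\in(0,1/n)$ and put $\Lambda_0=\frac12\theta c_0\big(f'(1/n)-f'(u_0)\big)$. We claim that, for small $\eta$ and $q_a>0$,

$$U^+\le(1-\Lambda_0\eta)U+C\eta q_a^{-\theta}.\tag{12}$$

If $p_a^+\le u_0q_a$, the first part of Eq. (11) gives $U^+\le(1-\Lambda_0\eta)U$.

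Otherwise $U^+\le(p_a^+)^{-\theta}\le Cq_a^{-\theta}$, and the growth assumption gives $(-g)_+\le C(p_a^+/q_a)^\theta$. By Eq. (11),

$$U^+-U=U^+(1-y^\theta)\le\max(1,\theta)\,U^+(1-y)_+\le C\eta q_a^{-\theta}.$$

Insert these two bounds into $U^+=(1-\Lambda_0\eta)U^++\Lambda_0\eta U^+$ to obtain Eq. (12).

*Case $\beta>0$.* Take $\theta=\beta$, $\xi=\Lambda_0$ and $R=CQ^{\theta/\beta}$. Under (R), we can make $\Lambda_0$ large: decrease $u_0$ if $f'(0)=-\infty$, and increase $\theta$ otherwise. In both cases $\mathbb ER^2<\infty$. For arbitrary $\eta$, Eq. (10) gives $y\ge1$ when $p_a^+\le q_a/n$. Thus $U^+\le\max(U,(n/q_a)^\theta)$.

*Case $\beta=0$.* Take $\theta=1$. Now $g$ is bounded below, so Eq. (11) gives $U^+\le(1+C_1\eta)U$ for small $\eta$, with $C_1$ independent of $u_0$. Choose $\delta>0$ with $\mathbb P(q_a\ge\delta)>0$. By Eq. (12), Eq. (4) holds with constant $R$ and

$$\xi=\Lambda_0\mathbf 1\{q_a\ge\delta\}-C_1\mathbf 1\{q_a<\delta\}.$$

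Since $f'(0)=-\infty$, decreasing $u_0$ makes $\mathbb E\xi$ arbitrarily large. For arbitrary $\eta$, Eq. (10) and $h'(0)=-\infty$ bound $y$ below by a positive constant depending on $\eta$.

**Setting (M).** For each state, take $U=e^{\theta V^s}$ with $V^s(p)=\mathrm{KL}(\pi_*^s\|p)$. The sublevel condition holds, and $\mathcal E$ is bounded. Here $z$ is bounded and Lipschitz on all of $\Delta$. The expansion of $r$ in Appendix A.1 is therefore uniform on $\Delta^\circ$, and

$$V^s(p^+)-V^s(p)=-\sum_a\pi_*^s(a)\log r_a=-\eta\langle z(p,q),p-\pi_*^s\rangle+\mathcal O(\eta^2).$$

For small $\eta$, this gives $U^+\le(1-\eta\xi')U$ with $\xi'=\theta\langle z,p-\pi_*^s\rangle-1$. Strong convexity gives $\mathbb E\xi'\ge c\theta\|p-\pi_*^s\|^2-1$. For any prescribed $\Lambda$, this is at least $\Lambda$ on $\{V^s>1\}$ once $\theta$ is large. Take $\xi=\xi'+(\Lambda+1)\mathbf 1\{V^s\le1\}$ and $R=(\Lambda+1)e^\theta$.

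For arbitrary $\eta$, Eq. (8) gives $h'(r_a)\ge-C\epsilon$, since some $r_b\ge1$. As $h'(0)=-\infty$, each $r_a$ is bounded below, and $U^+\le C_\eta U$. □

### A.3 PROOF OF THEOREM 1

We use a standard fact about recursions, in the style of Chung (1954). Under Eq. (5), for finite $a_t\ge0$, $\Lambda>0$ and $b\ge0$,

$$a_{t+1}\le(1-\Lambda\eta_t)a_t+(b+o(1))\eta_t\quad\Longrightarrow\quad\limsup a_t\le b/\Lambda.\tag{13}$$

To see this, subtract $(b+\delta)/\Lambda$ and iterate. The reverse inequality likewise gives $\liminf a_t\ge b/\Lambda$.

Call a vanishing schedule *regular* if $\alpha_{t+1}-\alpha_t$ has a finite limit $\omega$, or if $t\eta_t$ stays between positive constants. Regular schedules satisfy Eq. (5). For each of them, and all sufficiently large $\Lambda$,

$$a_{t+1}\le(1-\Lambda\eta_t)a_t+o(\eta_t^2)\quad\Longrightarrow\quad a_t=o(\eta_t).\tag{14}$$

In the first case, apply Eq. (13) to $\alpha_ta_t$, using $\alpha_{t+1}/\alpha_t=1+(\omega+o(1))\eta_t$. In the second case, apply it to $ta_t$.

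Write $\mathcal L\phi$ for the derivative of $\phi$ in the direction $\bar v$.

**Lemma 3** (Test functions). *Let $\phi$ be smooth and constant outside a compact subset of $\Pi^\circ$, and let $\eta_t\to0$. Then*

$$\mathbb E\phi(\pi_{t+1})=\mathbb E\phi(\pi_t)+\eta_t\mathbb E\mathcal L\phi(\pi_t)+o(\eta_t).$$

*Suppose also that $\mathbb EQ^2<\infty$, that $\nabla\phi(\pi_*)=0$, and that $\pi_t\to\pi_*$ in probability. Then the remainder equals $\frac12\eta_t^2\big(\mathbb E\nabla^2\phi(\pi_*)[v_*,v_*]+o(1)\big)$.*

*Proof.* Let $\phi$ be constant outside the compact set $K_0$, and let $K\subset\Pi^\circ$ be a compact neighborhood of $K_0$. For $\pi\in K$, Lemma 1 and Taylor's formula show that $\phi(\pi^+)-\phi(\pi)-\eta\nabla\phi(\pi)[v]$ is $\mathcal O(\min(\eta Q,\eta^2Q^2))$. More precisely, it equals

$$\tfrac12\eta^2\nabla^2\phi(\pi)[v,v]+\mathcal O\big(\|\nabla\phi(\pi)\|\eta^2Q^2\big)+\mathcal O\big(\min(\eta^2Q^2,\eta^3Q^3)\big).$$

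For $\pi\notin K$ the derivatives vanish, and $\phi$ changes only if $\pi^+\in K_0$. By item 1 of Lemma 1, this requires $\eta Q\ge c$, so both estimates still hold. Take expectations, using the independence of $\bar\pi_t$ and $\pi_t$, and apply dominated convergence. □

**Lemma 4** (Localization). *Under Eq. (5), $e_t\to0$. If (R) holds and the schedule is regular, then for every $r>0$,*

$$\mathbb E\big[(1+\mathcal E(\pi_t))\mathbf 1\{\|x_t\|>r\}\big]=o(\eta_t).$$

*Proof.* **Step 1: leaving a compact set.** Take a function $U$ from Lemma 2 and write $U_t=U(\pi_t)$. The bound for arbitrary $\eta$ shows that each $U_t$ is integrable, and square integrable if $R$ is.

Fix $M\ge\max(1,2\mathbb ER/\Lambda)$. Let $\Phi$ be smooth and convex, with $\Phi=0$ on $(-\infty,M]$ and $\Phi'=1$ on $[2M,\infty)$. Put $\zeta_t=\eta_t(R-\xi U_t)$, so that $U_{t+1}\le U_t+\zeta_t$ for large $t$.

Expand $\Phi(U_t+\zeta_t)$ to first order. If $U_t\ge4M$, the remainder vanishes for small $\eta_t$. Otherwise it is at most $C\min(\eta_t(1+R),\eta_t^2(1+R)^2)$, whose mean is $o(\eta_t)$. Moreover,

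$$\Phi'(u)(\mathbb ER-\Lambda u)\le-\tfrac\Lambda2u\Phi'(u)\le-\tfrac\Lambda2\Phi(u).$$

Thus Eq. (13) gives $\mathbb E\Phi(U_t)\to0$. Use one $M$ for all the $U_i$, and note that $\Phi(u)\ge u/3$ for $u\ge3M$. The compact set $K=\{\max_iU_i\le3M\}$ then satisfies

$$\mathbb E\big[(1+\mathcal E(\pi_t))\mathbf 1\{\pi_t\notin K\}\big]\to0.\tag{15}$$

**Step 2: convergence.** Let $V(\pi)=\sum_s\mathrm{KL}(\pi_*^s\|\pi^s)$. Direct calculation gives

$$\mathcal LV=-\sum_s\langle\nabla F^s(\pi^s),\pi^s-\pi_*^s\rangle\le0.$$

Choose $M'>0$ with $K\subset\{V\le M'\}$. On this compact convex set, $\mathcal LV\le-cV$, because the Hessians of the $F^s$ are positive definite. Let $\Theta$ be smooth, nondecreasing, equal to the identity on $[0,M']$, and eventually constant. For an integer $N\ge1$, the function $\psi_N=\Theta(V)^N$ satisfies

$$\mathcal L\psi_N\le-cN\psi_N+C_N\mathbf 1_{K^c}.\tag{16}$$

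Lemma 3 and Eqs. (13), (15) and (16) give $\mathbb E\psi_1(\pi_t)\to0$. Since $\mathcal E\le C\psi_1$ on $K$, we obtain $e_t\to0$. By Eq. (9), $\pi_t\to\pi_*$ in probability.

**Step 3: the rate.** Now choose the $U_i$ with $\Lambda$ large and $\mathbb ER^2<\infty$. Take $M>\max(U(\pi_*),\mathbb ER/\Lambda)$ for each of them, and put $B_t=(U_t-M)_+^2$. Then

$$B_{t+1}\le B_t+2(U_t-M)_+\zeta_t+\zeta_t^2\mathbf 1\{U_t+|\zeta_t|>M\}.$$

The middle term has conditional mean at most $-2\Lambda\eta_tB_t$. Also $\zeta_t^2\le C\eta_t^2(R^2+M^2+B_t)$, and the indicated event has probability tending to zero by Step 2. Since $R^2$ has a fixed integrable law,

$$\mathbb EB_{t+1}\le(1-\Lambda\eta_t)\mathbb EB_t+o(\eta_t^2).$$

By Eq. (14), $\mathbb EB_t=o(\eta_t)$. So the left side of Eq. (15) is $o(\eta_t)$ for the new set $K=\{\max_iU_i\le3M\}$.

Use Eq. (16) for this $K$, with $N\ge2$ large. The gradient and Hessian of $\psi_N$ vanish at $\pi_*$. The second part of Lemma 3 and Eq. (14) therefore give $\mathbb E\psi_N(\pi_t)=o(\eta_t)$. Finally, $1+\mathcal E\le C\psi_N$ on $K\cap\{\|x\|>r\}$. □

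This proves sufficiency. The rates follow from a two-sided formula over the last steps before $T$. For $L>0$, define

$$\ell_t=\sum_{i=t}^{T-1}\eta_i,\qquad W_{T,L}=\{t<T:\ell_t\le L\},\qquad t_0=\min W_{T,L}.$$

Under Eq. (5), as $T\to\infty$ with $L$ fixed, we have $t_0\to\infty$ and $\ell_{t_0}\to L$. The mesh of the points $\ell_t$ in $[0,L]$ tends to zero.

**Lemma 5** (Window formula). *Assume Eq. (5) and $\mathbb EQ^2<\infty$. Fix $L$, and let $A_T=\sum_{t\in W_{T,L}}\eta_t^2k(\ell_t)$. Then $e_T\ge(1-o(1))A_T$. If (R) holds and the schedule is regular, then also*

$$e_T\le(1+o(1))\big(A_T+e^{-2\lambda_1L}e_{t_0}\big)+o(\eta_T).$$

*Proof.* Fix a small $\delta\in(0,\lambda_1)$. Choose a ball $\|x\|\le r$ around $\pi_*$, contained in $\Pi^\circ$, on which

$$\|\bar v+Hx\|\le\delta\|x\|\qquad\text{and}\qquad\big|2\mathcal E-\|x\|^2\big|\le\delta\|x\|^2.$$

Let $\chi$ be a smooth nonincreasing function of $\|x\|$, equal to $1$ up to $r/2$ and to $0$ from $r$ on. The field $\bar v$ points inward on the ball, so $0\le\mathcal L\chi\le C\mathbf 1\{\|x\|>r/2\}$.

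Let $x^{(j)}$ be the $j$-th eigencoordinate. Set $m_{j,t}=\mathbb E[\chi(x_t)(x_t^{(j)})^2]$ and $m_t=\sum_jm_{j,t}$. By Lemma 3,

$$m_{j,t+1}=(1-2\lambda_j\eta_t)m_{j,t}+\eta_t^2(\sigma_j^2+o(1))+\eta_t\varepsilon_{j,t},\tag{17}$$

where

$$-2\delta m_t\le\varepsilon_{j,t}\le2\delta m_t+C\,\mathbb P(\|x_t\|>r/2).$$

Put $S_t=\sum_je^{-2\lambda_j\ell_t}m_{j,t}$. On the window, the weights lie in $[e^{-2\lambda_dL},1]$, and $k(\ell_t)\ge k(L)>0$. Also $e^{2\lambda_j\eta_t}(1-2\lambda_j\eta_t)=1+\mathcal O(\eta_t^2)$. For large $T$, Eq. (17) thus gives

$$S_{t+1}\ge(1-C_L\delta\eta_t)S_t+(2-\delta)\eta_t^2k(\ell_t),$$

with $C_L$ independent of $\delta$. Iterating gives $m_T=S_T\ge(1-C_L\delta L)(2-\delta)A_T$. Since $2e_T\ge(1-\delta)m_T$ and $\delta$ is arbitrary, the lower bound follows.

Under the additional hypotheses, Lemma 4 gives $\mathbb P(\|x_t\|>r/2)=o(\eta_t)$. The same computation then yields

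$$S_{t+1}\le(1+C_L\delta\eta_t)S_t+(2+\delta)\eta_t^2k(\ell_t),$$

so $m_T\le e^{C_L\delta L}\big(S_{t_0}+(2+\delta)A_T\big)$. Now use $S_{t_0}\le2e^{-2\lambda_1\ell_{t_0}}e_{t_0}/(1-\delta)$. Lemma 4 gives $2e_T\le(1+\delta)m_T+o(\eta_T)$, which completes the proof. □

**Necessity of $\eta_t\to0$.** Suppose that $e_t\to0$ while $\eta_t\ge c$ along a subsequence. By Eq. (9), $\pi_t\to\pi_*$ in probability, so all ratios $r_a$ tend to $1$ in probability. By Eq. (8), the differences between coordinates of $z(\pi_{t+1}^s,\bar\pi_t^s)$ tend to zero in probability along the subsequence. By (Z1), the same holds for $z(\pi_*^s,\bar\pi_t^s)$.

The law of this last vector does not depend on $t$, so its coordinates are almost surely equal. Then (Z2) gives $\bar\pi=\pi_*$ almost surely, a contradiction.

**Necessity of $\sum_t\eta_t=\infty$.** We show that $\sum_t\eta_t<\infty$ implies $\liminf e_t>0$. In this case $\sum_t\eta_tQ_t<\infty$ almost surely. If $\liminf e_t=0$, a subsequence of $\pi_t$ converges almost surely to $\pi_*$. Near $\pi_*$ the increments are at most $C\eta_tQ_t$ by Lemma 1, so the whole sequence converges almost surely.

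Run a second trajectory $\tilde\pi_t$ with an independent copy of $\bar\pi_1$ and the same later estimates. It has the same law, so it too converges to $\pi_*$ almost surely. With positive probability, the two first estimates differ at some state $s$. On that event, injectivity gives $\delta_t:=\|\pi_t^s-\tilde\pi_t^s\|>0$ for all $t\ge2$. Item 3 of Lemma 1 gives $\delta_{t+1}\ge\delta_t/(1+C\eta_tQ_t)$ for all large $t$. Hence $\delta_t\not\to0$, a contradiction.

**Part (a), lower bound.** Summable steps were just treated, so assume Eq. (5). By the Cauchy–Schwarz inequality,

$$TA_T\ge\Big(\sum_{t\in W_{T,L}}\eta_t\sqrt{k(\ell_t)}\Big)^2\longrightarrow\Big(\int_0^L\sqrt k\Big)^2.$$

Apply Lemma 5 and let $L\to\infty$.

**Part (a), sharpness.** Fix an integer $N\ge2$ and $L$ with $Ne^{-2\lambda_1L}<1$. For each large $T=N^i$, choose the steps in $[T/N,T)$ so that

$$\int_{\ell_{t+1}}^{\ell_t}\sqrt k=\frac1{T-T/N}\int_0^L\sqrt k .$$

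Set the finitely many earlier steps to $\frac12$. Then $t\eta_t$ stays between positive constants, so the schedule is regular. Each block is exactly $W_{T,L}$. Since $k$ decreases, $\eta_t\sqrt{k(\ell_t)}$ is at most the displayed quantity, and hence $A_T\le C_*/(T-T/N)$.

By Lemma 5, the numbers $y_i=N^ie_{N^i}$ satisfy

$$y_i\le(1+o(1))\Big(\frac{C_*}{1-1/N}+Ne^{-2\lambda_1L}y_{i-1}\Big)+o(1).$$

Therefore $\limsup y_i\le C_*/\big((1-1/N)(1-Ne^{-2\lambda_1L})\big)$. Taking $N$ large and then $L$ large brings this arbitrarily close to $C_*$.

**Part (b).** Uniformly on the window, $\alpha_T/\alpha_t=e^{\omega\ell_t+o(1)}$. Hence

$$\alpha_TA_T\to I_L:=\int_0^Le^{\omega\ell}k(\ell)\,d\ell.$$

Lemma 5 gives $\liminf\alpha_Te_T\ge I_\infty$. If $\omega\ge2\lambda_j$ and $\sigma_j>0$, then $I_\infty=\infty$ and $\alpha_T\sim\omega T$, so $Te_T\to\infty$.

If $\omega<2\lambda_1$, then $I_\infty$ is the stated limit. Under (R), Lemma 5 gives

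$$\alpha_Te_T\le I_L+\big(e^{(\omega-2\lambda_1)L}+o(1)\big)\alpha_{t_0}e_{t_0}+o(1).$$

Every $e_t$ is finite and the coefficient has a limit below $1$, so $\alpha_Te_T$ is bounded by induction. It follows that $\limsup\alpha_Te_T\le I_L/(1-e^{(\omega-2\lambda_1)L})$. Let $L\to\infty$.

**Setting (B).** Put $y_t=\nabla\Omega(\pi_t)-\nabla\Omega(\pi_*)$, and fix a Euclidean norm $|\cdot|$. By Eq. (9) and the assumptions on $\Omega$, the error $\mathcal E(\pi_t)$ lies between constant multiples of $|y_t|^2$. The numbers $m_t=\mathbb E|y_t|^2$ satisfy

$$m_{t+1}=(1-\eta_t)^2m_t+\eta_t^2\sigma^2,\qquad\sigma^2=\mathbb E|\nabla\Omega(\bar\pi)-\nabla\Omega(\pi_*)|^2>0.$$

Sufficiency follows from Eq. (13). Necessity follows from $m_{t+1}\ge\eta_t^2\sigma^2$ and $m_T\ge m_2\prod_{2\le t<T}(1-\eta_t)^2$.

Minimizing the recursion over $\eta_t$ gives $1/m_{t+1}\le1/m_t+1/\sigma^2$ for $t\ge2$. Thus $\liminf Tm_T\ge\sigma^2$. For the schedules in (b), $a_t=\alpha_tm_t$ satisfies

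$$a_{t+1}=\big(1-(2-\omega+o(1))\eta_t\big)a_t+(\sigma^2+o(1))\eta_t.$$

By both directions of Eq. (13), $a_t\to\sigma^2/(2-\omega)$ if $\omega<2$, and $a_t\to\infty$ otherwise. The choice $\omega=1$ attains the lower bound.

If $\Omega$ is $C^2$ near the target, choose $|y|=\|G^{-1}y\|$. Then $\mathcal E=(\frac12+o(1))|y|^2$ as $y\to0$, and $C_*=\sigma^2/2$. The vector $y_t$ is a constant plus a weighted sum of i.i.d. bounded centered vectors, so $\mathbb E|y_t|^4\le Cm_t^2$. Hence $e_t/m_t\to\frac12$ along any sequence on which $m_t\to0$. This gives the exact constants. □

### A.4 PROOF OF THEOREM 2

**Lemma 6** (Attainable curvatures). *Every problem has $\lambda_1\ge\lambda_f$. For every $\lambda>\lambda_f$, some one-state problem with finitely many interior estimates has an index $j$ with $\lambda_j<\lambda$ and $\sigma_j>0$.*

*Proof.* Fix a state. Put $Y_a=\pi_*(a)/\bar\pi(a)$ and $\kappa_a=\mathbb E[Y_af''(Y_a)]>0$. Then $\nabla^2F(\pi_*)=\operatorname{diag}(\kappa_a/\pi_*(a))$. By the Rayleigh quotient, the eigenvalues of this block of $H$ lie between $\min_a\kappa_a$ and $\max_a\kappa_a$.

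Optimality says that $\mathbb Ef'(Y_a)$ does not depend on $a$. Let $Z=Y_A$ for an independent action $A\sim\pi_*$. Then $\mathbb E[1/Z]=1$, and $\mathbb Ef'(Z)=\mathbb Ef'(Y_a)$ for every $a$.

The mean of an integrable random vector lies in the convex hull of its range. We can therefore replace $Y_a$ and $Z$ by finitely valued variables without changing any expectation in Eq. (7).

The value $\infty$ can occur only if $\beta=0$. In that case $\int_1^\infty f''<\infty$, so there are $u_i\to\infty$ with $u_if''(u_i)\to0$. Both variables also take a finite value, because $\kappa_a>0$ and $\mathbb E[1/Z]=1$. Replace $\infty$ by $u_i$. Then rescale the other values of $Z$, and next those of $Y_a$, by factors tending to $1$ to restore the two constraints. In all cases $\kappa_a\ge\lambda_f$, which proves the first claim.

For the second claim, take a feasible pair in Eq. (7) with $\mathbb E[Yf''(Y)]<\lambda$. After a small perturbation and the same rescaling, we may assume that $Y$ is not constant and that $Z$ is uniform on a list $Z_1,\dots,Z_m$, with repetitions allowed.

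Take two copies $Y',Y''$ of $Y$ and a uniform permutation $\varsigma$, all independent. For small $\tau>0$, define an estimate on $m+2$ actions by

$$\bar\pi=\Big(\frac\tau{Y'},\frac\tau{Y''},\frac B{mZ_{\varsigma(1)}},\dots,\frac B{mZ_{\varsigma(m)}}\Big),\qquad B=1-\frac\tau{Y'}-\frac\tau{Y''}.$$

The point $\big(w\tau,w\tau,\frac{1-2w\tau}m,\dots,\frac{1-2w\tau}m\big)$ equals $\pi_*$ provided that

$$\mathbb Ef'(wY)=\mathbb Ef'\big((1-2w\tau)Z/B\big),$$

with $Z$ independent of $B$. The left side is strictly increasing in $w$ and equals $\mathbb Ef'(Z)$ at $w=1$. As $\tau\to0$, the right side tends to $\mathbb Ef'(Z)$ uniformly for $w\in[\frac12,2]$. So there is a solution $w=w(\tau)\to1$.

The vector $(1,-1,0,\dots,0)$ is an eigenvector of $H$ with eigenvalue $\mathbb E[wYf''(wY)]$. This is below $\lambda$ for small $\tau$. The corresponding coordinate of $v_*$ is a nonzero multiple of $f'(wY'')-f'(wY')$, which has positive variance. □

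Part (a) of Theorem 2 follows from Lemma 6 and Theorem 1(b).

For part (b), suppose a schedule gives $e_T=\mathcal O(1/T)$ on one problem. It satisfies Eq. (5) by Theorem 1. Lemma 5 with $L=1$ gives $\sum_{t\in W_{T,1}}\eta_t^2\le C/T$. Since $\sum_{t\in W_{T,1}}\eta_t\to1$, the Cauchy–Schwarz inequality gives $|W_{T,1}|\ge cT$. Thus there is $b>0$ such that

$$\min W_{T,1}\le e^{-b}T\qquad\text{for all large }T.$$

This is a property of the schedule alone.

Fix an integer $L\ge1$. Define $T_0=T$ and $T_{i+1}=\min W_{T_i,1}$. For large $T$, the set $W_{T_{L-1},1}$ lies in $W_{T,L}$ and has at most $e^{-b(L-1)}T$ elements. Its steps sum to $1-o(1)$. Applying Cauchy–Schwarz again,

$$T\sum_{t\in W_{T,L}}\eta_t^2\ge(1-o(1))\,e^{b(L-1)}.$$

Since $\lambda_f=0$, Lemma 6 supplies a problem with $2\lambda_j<b$ and $\sigma_j>0$. On that problem, Lemma 5 gives

$$\liminf_TTe_T\ge\tfrac12\sigma_j^2e^{-2\lambda_jL}e^{b(L-1)}.$$

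Letting $L\to\infty$ proves (b). Parts (a) and (b) together give the stated equivalence. □

### A.5 PROOF OF PROPOSITION 1

**(a)** Here $uf''(u)=u^{\mu-1}=1+(\mu-1)f'(u)$. Every feasible pair therefore satisfies $\mathbb E[Yf''(Y)]=\mathbb E[(1/Z)^{1-\mu}]$. For $\mu\notin(0,1)$, this is at least $1$ by Jensen's inequality, with equality at $Y=Z=1$. For $\mu\in\{0,1\}$, the same identity gives $\kappa_a=1$ for all $a$ in the proof of Lemma 6. Hence $H=I$.

**(b)** Here $uf''(u)=\frac12(1+1/u)>\frac12$. Under $\mathbb E[1/Z]=1$, the value $\mathbb Ef'(Z)=\frac12\mathbb E\log Z$ can be arbitrarily large. So arbitrarily large constants $Y$ are feasible, and $\lambda_f=\frac12$.

**(c)** Let $Y=Z$ take two values $u_1<1<u_2$, with probabilities chosen so that $\mathbb E[1/Z]=1$. Then $\mathbb P(Z=u_1)\le u_1$, and

$$\lambda_f\le u_1^2f''(u_1)+u_2f''(u_2).$$

Both terms can be made arbitrarily small, because $\int_0^1uf''(u)\,du=f(0)$ and $\int_1^\infty f''(u)\,du=f'(\infty)$ are finite.

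**(d)** Write $\theta=1/50$ and $\pi_*=(p_1,p_2)$. The optimality condition is

$$\theta\log(1+1/p_1)=(1-\theta)\log(1+1/p_2).$$

It implies $\theta/p_1\ge(1-\theta)\log2$, so $p_1<0.03$. Since $uf''(u)=2/(1+u)$, we have $\kappa_1\le2\theta$ and $\kappa_2\le2$. The only eigenvalue is

$$\lambda_1=p_2\kappa_1+p_1\kappa_2<0.1,$$

and $\sigma_1>0$. The schedule has $\omega=\frac14>2\lambda_1$, so Theorem 1(b) gives $Te_T\to\infty$. □
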